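\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{tm}{Theorem}
\newtheorem{cy}{Corollary}
\newtheorem{la}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\G}{\mathcal G}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sect}[1]{\stepcounter{section}\vskip 0.8cm
\centerline{\large \thesection. #1}\bigskip\noindent}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1}\par\smallskip\noindent}
\newcommand{\ov}{\hfill$\square$}

\begin{document}
\title{The Detection Threshold for Ultra High Dimensional Generalized Linear Models with Exchangeable Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
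\maketitle

\begin{abstract}
We determine what a test for a block of $p$ exchangeable covariates can detect from $n$ observations when $\log p/\log^2n\to\infty$ and the test is not told which covariate carries which effect. No sparsity and no link function are assumed. The response needs only polynomial bounds on its conditional density and second moment. Let $I_J$ be the information about the response that the covariates in a set $J$ add to the nuisance covariates and the unordered values of the block. If $\max_J nI_J/(|J|\log p)$ stays above one by a fixed margin, a scan test has power tending to one. If it stays below one by a fixed margin, no test is asymptotically better than the best test that ignores the covariate labels within every subject. The proof rests on a structure theorem: every such regression is indistinguishable from one that is symmetric in all but polynomially many covariates. We give two consequences for binary regression near a fixed null model with an independent, continuous nuisance covariate. With Gaussian covariates, the probit is the only regular analytic link that can hide a signal of fixed size. With rare binary covariates and $\log p\le n^{\upsilon}$, $\upsilon<1/2$, the detection radius of the logistic model falls from a constant to $n^{-1/4}$ at an explicit number of carriers.

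\medskip\noindent{\bf Key words}: Detection Boundary; Exchangeability; Generalized Linear Model; Gene-Sets; Nuisance Parameter.
\end{abstract}

\sect{INTRODUCTION}
Association studies in genomics often begin by asking whether a block of genes or variants has any effect on a response, after adjustment for covariates such as age. Generalized linear models are the usual setting for this question, and the dimension $p$ of the block can be far larger than the sample size $n$. Goeman et al.\ (2011) gave a quadratic score test for the problem. Chen and Guo (2014), published as Guo and Chen (2016), removed its diagonal terms and derived the power of the resulting $U$-statistic. Their concern was how the dimension and the link function limit the power, and their conditions allow $p$ to grow exponentially in a power of $n$.

In that range the $U$-statistic keeps its level. But when the covariance matrix is well conditioned and the signal is bounded, its power formula reduces to the level once $p/n^2\to\infty$. This leaves open what any test can detect there, and whether the link function matters.

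Existing answers concern particular models and particular shapes of the coefficient vector. Ingster et al.\ (2010) and Arias-Castro et al.\ (2011) found detection boundaries for sparse linear regression, and Verzelen (2012) found minimax rates in ultra high dimension. Reeves et al.\ (2021) obtained a sharp constant for the Gaussian linear model with equal non-zero coefficients. For binary responses, Mukherjee et al.\ (2015) treated sparse binary designs and Ma et al.\ (2021) treated sparse logistic regression. Hung (2026) used the information left in the marginal law of the response in models with a nuisance intercept and more than two response values.

In this paper we find the threshold, with its constant, for each individual regression on exchangeable covariates, under the growth and boundedness conditions stated in the abstract. The coefficients may be sparse, dense or spread over many scales, and the regression need not have a linear predictor. There are only two ways to detect an effect. One is through statistics that ignore the labels of the covariates within each subject, such as a burden score, a row norm or the response alone. The other is by searching for a set $J$ of covariates whose information $nI_J$ exceeds the search cost $|J|\log p$. The main step removes the need for sparsity: every regression is indistinguishable from one that is symmetric outside a set of polynomial size. To our knowledge, neither this reduction nor a threshold of this generality was previously available. We then use the threshold to show that the logistic and probit models, which gave similar results in the case study of Chen and Guo (2014), can have entirely different limits of detection.

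Several ingredients come from other fields. The truncated second moment calculation is a form of the covering argument for multiple-access channels (Steinberg, 1998). Conditions indexed by subsets appear in support recovery (Scarlett and Cevher, 2017) and for planted subgraphs (Mossel et al., 2023). Partially symmetric functions were studied in property testing by Blais et al.\ (2015). Our lemma on permutations combines the decomposition into dense pieces of G\"o\"os et al.\ (2016) and Coretti et al.\ (2018) with the dimension argument of Gowers (2008); Keevash and Lifshitz (2023) develop finer estimates of this type.

Section 2 describes the models and the existing test. Section 3 gives the structure theorem and the limit on all tests, and Section 4 gives tests that attain the limit. Section 5 studies the link function in the presence of a nuisance parameter. Section 6 discusses the restrictions, and the proofs are in the Appendix.

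\sect{MODELS AND EXISTING TEST}
Let $O_i=(Y_i,Z_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,X)$ with law $P$, which may depend on $n$. Here $Z$ collects the nuisance covariates and $X\in\mathbb R^p$ is the block under test. When no sample index is involved, $X_j$ denotes a coordinate of $X$ and $X_J=(X_j)_{j\in J}$. Let $f(y\mid z,x)$ be the conditional density of $Y$ with respect to Lebesgue measure or counting measure on the integers. In a generalized linear model $f$ depends on $(z,x)$ through a linear predictor, and
\begin{equation}\label{glm}
E(Y\mid Z,X)=g(a+Z^\T b+X^\T\beta).
\end{equation}
The hypothesis is $\beta=0$. With $e_i$ the weighted residuals under this hypothesis, Chen and Guo (2014) split the quadratic score into
\[
U_n=n^{-1}\sum_{i\ne l}e_ie_lX_i^\T X_l\qquad\text{and}\qquad A_n=n^{-1}\sum_ie_i^2\|X_i\|^2,
\]
and tested with $U_n$. Its local power is $\Phi[-z_\alpha+n\|\Delta\|^2/\{2\,\mathrm{tr}(\Sigma^2)\}^{1/2}]$, where $\Delta$ and $\Sigma$ are the mean and second moment matrix of the score. If the eigenvalues of $\Sigma$ are bounded away from zero and infinity, then $\|\Delta\|=O(1)$ and the shift is $O(n/p^{1/2})$.

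Tests of this kind do not change when the covariates are renumbered. We therefore judge a test by its smallest power over the renumberings of a given alternative. Let $\G$ be the group of even permutations of $\{1,\dots,p\}$, and let $\G_J$ be the subgroup that fixes each element of $J$. For a function $F$ of one observation, put
\[
(U_\pi F)(y,z,x)=F(y,z,x_{\pi(1)},\dots,x_{\pi(p)}),\qquad \Pi_JF=\ave_{\pi\in\G_J}U_\pi F,
\]
where ave is the arithmetic mean. Let $P^\pi$ and $P_J$ have the same covariate law as $P$, and conditional densities $U_\pi f$ and $f_J=\Pi_Jf$. Write $\bar P=P_\emptyset$. The law of the sample after one random renumbering, common to all subjects, is
\[
Q_n(P)=\ave_{\pi\in\G}(P^\pi)^n .
\]
In contrast, $\bar P^n$ is its law after each subject's covariates are shuffled separately.

Let $\bar X$ be the orbit of $X$ under $\G$. It consists of the unordered values of $X$ and, if there are no ties, the parity of their ranks. We call $(Y_i,Z_i,\bar X_i)_{i\le n}$ the unlabelled data. Even permutations are used because an arbitrary regression could depend on that parity. If two coefficients in (\ref{glm}) are equal, for instance both zero, the laws $P^\pi$ include all renumberings.

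\sect{LIMITS OF ALL TESTS}
We make three assumptions.

\begin{as}\label{as1}
The law of $(Z,X)$ is invariant under permutations of the coordinates of $X$.
\end{as}
\begin{as}\label{as2}
There is a constant $A\ge1$ such that $f\le n^A$ and $E(Y^2)\le n^A$.
\end{as}
\begin{as}\label{as3}
As $n\to\infty$, $\log p/\log^2n\to\infty$.
\end{as}

Assumption \ref{as1} covers independent and identically distributed covariates with any law, spherical and equicorrelated designs, and mixtures of these whose weights depend on $Z$. Assumption \ref{as2} holds for every binary regression. It holds for the Poisson and negative binomial models, with any link, whenever $E(Y^2)$ grows at most polynomially. Assumption \ref{as3} includes $p=\exp(n^{0.4})$, the relation used in the simulations of Chen and Guo (2014).

Our first result needs no condition on $p$. Write $\TV$ for total variation distance.

\begin{tm}\label{tm1}
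Under Assumptions \ref{as1} and \ref{as2}, there is a constant $C$, depending only on $A$, with the following property. For every $n\ge3$, $p$ and $P$ there is a set $S\subset\{1,\dots,p\}$ with
\[
|S|\le n^C\qquad\text{and}\qquad \TV\{Q_n(P),Q_n(P_S)\}\le C/n .
\]
\end{tm}

Thus every test that is invariant under renumbering has the same power, up to $C/n$, at $P$ and at a regression that treats all covariates outside $S$ symmetrically.

By Assumption \ref{as1}, $f_J$ is the conditional density of $Y$ when the labels outside $J$ are erased. Put $L_J=f_J/f_\emptyset$, with $0/0=1$, and define
\begin{equation}\label{snr}
I_J=E(\log L_J),\qquad \SNR(P)=\max_{J\ne\emptyset}\frac{nI_J}{|J|\log p}.
\end{equation}
So $I_J$ is the conditional mutual information, given $(Z,\bar X)$, between $Y$ and the orbit of $X$ under $\G_J$.

Let $\mathcal H_0$ be any non-empty family of laws that satisfy Assumption \ref{as1} and under which $Y$ is independent of $X$ given $Z$. It may be a parametric null or the family of all such laws. For a fixed $\alpha\in(0,1)$, define
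\[
\Omega_n(P)=\sup_{\varphi}\min_{\pi\in\G}E_{P^\pi}(\varphi),
\]
where $\varphi$ ranges over the tests of level $\alpha$ on $\mathcal H_0$. Let $\bar\Omega_n(P)$ be the same supremum over tests based on the unlabelled data. Those data have the same law under every $P^\pi$, so $\bar\Omega_n(P)$ is the best power against a single alternative with independent observations.

\begin{tm}\label{tm2}
Suppose Assumptions \ref{as1}--\ref{as3} hold and $\SNR(P)\le1-\epsilon$ for a fixed $\epsilon\in(0,1)$. Then
\[
\TV\{Q_n(P),\bar P^n\}\to0\qquad\text{and}\qquad\Omega_n(P)-\bar\Omega_n(P)\to0 .
\]
If $f/f_\emptyset\le B$ for a constant $B$, Assumption \ref{as3} may be replaced by $p\ge n^{C}$, where $C$ depends only on $A$, $B$ and $\epsilon$.
\end{tm}

Below the threshold, therefore, nothing is lost by shuffling each subject's covariates separately. This operation leaves $A_n$ unchanged, but it destroys the alignment between subjects on which $U_n$ is built.

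For independent covariates the unlabelled block is uninformative unless almost all covariates are active, and (\ref{snr}) simplifies. With $I(\cdot\,;\cdot\mid\cdot)$ denoting conditional mutual information, put
\[
\SNR_0(P)=\max_{J\ne\emptyset}\frac{nI(Y;X_J\mid Z)}{|J|\log p}.
\]

\begin{cy}\label{cy1}
Suppose Assumptions \ref{as2} and \ref{as3} hold, the coordinates of $X$ are independent, identically distributed and independent of $Z$, and $f$ depends on at most $p/n^{12A}$ of them. Then $\SNR(P)-\SNR_0(P)\to0$. If $\SNR_0(P)\le1-\epsilon$ for a fixed $\epsilon>0$, then
\[
\TV\{Q_n(P),(P_{Y,Z}\otimes P_X)^n\}\to0,
\]
and so $\Omega_n(P)\to\alpha$ whenever $P_{Y,Z}\otimes P_X\in\mathcal H_0$.
\end{cy}

For example, take the linear model with standard Gaussian covariates and errors, and order the coefficients so that $|\beta_1|\ge|\beta_2|\ge\cdots$. Then
\[
\SNR_0(P)=\max_{k\ge1}\frac{n}{2k\log p}\log\frac{1+\|\beta\|^2}{1+\sum_{j>k}\beta_j^2}.
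\]
With $s$ equal non-zero coefficients the maximum is at $k=s$. The threshold is then $n=2s\log p/\log(1+\|\beta\|^2)$, which agrees to first order with that of Reeves et al.\ (2021).

\sect{TESTS THAT ATTAIN THE THRESHOLD}
For an injection $\phi$ of $J$ into $\{1,\dots,p\}$ that extends to some $\pi\in\G$, put
\[
L_{J,\phi}=U_\pi L_J,\qquad\Lambda_{J,\phi}=\prod_{i=1}^nL_{J,\phi}(O_i).
\]
These do not depend on the choice of $\pi$. Let $J$ attain the maximum in (\ref{snr}), and reject when
\begin{equation}\label{scan}
\max_\phi\Lambda_{J,\phi}\ge p^{|J|}/\alpha .
\end{equation}

\begin{tm}\label{tm3}
The test (\ref{scan}) has level $\alpha$ on $\mathcal H_0$ for all $n$ and $p$. If Assumptions \ref{as1}--\ref{as3} hold and $\SNR(P)\ge1+\epsilon$ for a fixed $\epsilon>0$, its power at every $P^\pi$ tends to one. Hence $\Omega_n(P)\to1$.
\end{tm}

Theorems \ref{tm2} and \ref{tm3} show that the threshold is exactly one. The test (\ref{scan}) uses the alternative up to renumbering. In the logistic and probit models this knowledge is not needed.

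\begin{tm}\label{tm4}
Let $\log p/\log^3n\to\infty$ and fix $C_0>0$. Consider the logistic and probit models (\ref{glm}) in which $Z$ has fixed dimension, $\|Z\|\le C_0$ and $|a|+\|b\|+\|\beta\|\le C_0$. Let the coordinates of $X$ be independent, identically distributed and independent of $Z$, with $E(X_1)=0$ and $E\exp(|X_1|/C_0)\le2$. There is one test, not depending on the coefficients, the choice of link or the covariate law, that has level $\alpha$ on $\mathcal H_0$ and, for each $\epsilon>0$, has power tending to one uniformly over these models with $\SNR_0(P)\ge1+\epsilon$.
\end{tm}

\sect{TEST WITH NUISANCE PARAMETER}
Below the threshold in Corollary \ref{cy1}, the term $X^\T\beta$ acts as an unobserved random intercept. Against a parametric null it can still be detected if no change of the nuisance parameter absorbs it, which is the principle behind tests for overdispersion (Cox, 1983). This is where the link function matters.

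Let $Y$ be binary. Let $Z$ be a bounded scalar with a fixed law of infinite support, independent of $X$, and suppose
\[
\pr(Y=1\mid Z,X)=g(a+bZ+W),
\]
where $W$ is $X^\T\beta$ after centering. We consider two designs, each with a measure $\rho(\beta)$ of signal size.
\begin{itemize}
\item[(G)] $X\sim N(0,I_p)$, $W=X^\T\beta$ and $\rho(\beta)=\|\beta\|$.
\item[(B)] The $X_j$ are independent Bernoulli$(\theta)$, $W=\sum_j\{\beta_jX_j-\theta\chi(\beta_j)\}$ and $\rho^2(\beta)=\theta\sum_j\chi^2(\beta_j)$, where $\chi(x)=\max\{-1,\min(x,1)\}$.
\end{itemize}
The truncation in (B) prevents one huge effect of a rare variant from counting as a large signal.

Write $\gamma=(a,b)$ and fix $\gamma_0=(a_0,b_0)$ with $b_0\ne0$. Let $\mathcal R_n(r,\delta)$ be the smallest possible sum of the maximal type I and type II errors for testing
\[
H_0:\ \beta=0\qquad\text{versus}\qquad H_1:\ r\le\rho(\beta)\le\delta,
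\]
where $\gamma$ is unknown under both hypotheses and satisfies $\|\gamma-\gamma_0\|\le\delta$. We say that the model \emph{hides a fixed signal} if for every $\delta>0$ there is a constant $r\in(0,\delta)$ with $\mathcal R_n(r,\delta)\to1$. We say that it \emph{has radius $n^{-1/4}$} if, for some $\delta>0$ and all sequences $r_n\in(0,\delta]$,
\[
\mathcal R_n(r_n,\delta)\to0\ \text{ when }n^{1/4}r_n\to\infty,\qquad
\mathcal R_n(r_n,\delta)\to1\ \text{ when }n^{1/4}r_n\to0 .
\]

\begin{tm}\label{tm5}
Consider design (G) under Assumption \ref{as3}. Let $g$ be a real analytic distribution function with $g'>0$ and four bounded derivatives. If $g$ is a normal distribution function, the model hides a fixed signal. Otherwise it has radius $n^{-1/4}$.
\end{tm}

In particular, the detection radius of the logistic model does not deteriorate with the dimension when the covariates are Gaussian. With rare variants it can. Put $\mu_0=g(a_0+b_0Z)$ and
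\[
c^*=1/\max\{-E\log\mu_0,\ -E\log(1-\mu_0)\}.
\]

\begin{tm}\label{tm6}
Consider the logistic model with design (B) under Assumption \ref{as3}. Suppose $\log p\le n^{\upsilon}$ for a constant $\upsilon<1/2$, and $n\theta/\log p\to c\in(0,\infty)$. If $c<c^*$, the model hides a fixed signal. If $c>c^*$, it has radius $n^{-1/4}$.
\end{tm}

The reason for the jump is as follows. A random intercept with the bridge distribution of Wang and Louis (2003) preserves the logistic link and only rescales $\gamma$. Rare variants can imitate this distribution, but they need arbitrarily large effects of both signs. Once the expected number $n\theta$ of carriers exceeds $c^*\log p$, large effects of one sign are visible to a scan, and the imitation fails.

\sect{DISCUSSION}
For exchangeable covariates in ultra high dimension, a scan and a test on the unlabelled data together exhaust the available power, except at the threshold itself, where we make no claim. Quadratic statistics such as $U_n$ remain useful when $p=O(n^2)$, a range that Theorem \ref{tm2} does not cover.

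There are three further restrictions. Assumption \ref{as1} excludes general covariance matrices, including moving average designs. The scans are exhaustive searches and are not claimed to be computationally efficient. Finally, the radius $n^{-1/4}$ in Section 5 relies on a correctly specified link. If the null hypothesis is only conditional independence, the limit is the one in Corollary \ref{cy1}.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\vskip 0.8cm\centerline{\large APPENDIX}\bigskip

\noindent Throughout, $n\ge3$, $\kappa=1/(4A)$ and $M=n^{4/\kappa}$. We first prove three lemmas.

\begin{la}\label{la1}
Under Assumption \ref{as2}, let $h_1$ and $h_2$ be conditional densities of $Y$ given two sub-$\sigma$-fields of $\sigma(Z,X)$, evaluated at $Y$. Then $E\{(h_1/h_2)^\kappa\}\le n$.
\end{la}

\begin{proof}
We have $h_1\le n^A$, and $\int(1+y^2)^{-1}dy\le4$ for both dominating measures. By the Cauchy--Schwarz inequality,
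\[
E(h_2^{-1/2})=E\int h_2^{1/2}dy\le\{4(1+EY^2)\}^{1/2}.
\]
Hence $E\{(h_1/h_2)^{1/2}\}\le3n^A\le n^{2A}$, and Jensen's inequality gives the result.
\end{proof}

\begin{la}\label{la2}
Let $R=dP_1/dP_0$ satisfy $E_1(R^\kappa)\le n$, and put $I=E_1(\log R)$. Let $\Lambda$ be the product of $n$ independent copies of $R$ under $P_1$. Let $\epsilon\in(0,1)$, $h>0$ and $t=\epsilon/(20\log M)$.
\begin{itemize}
\item[(i)] If $nI\le(1-\epsilon)h$, then $\pr\{\log\Lambda>(1-\epsilon/2)h\}\le\exp(1-t\epsilon h/4)$.
\item[(ii)] If $nI\ge(1+\epsilon)h$, then $\pr\{\log\Lambda<(1+\epsilon/2)h\}\le\exp(1-t\epsilon h/4)$.
\end{itemize}
If $R\le B$, the same holds with $M$ replaced by $\max(B,e)$.
\end{la}

\begin{proof}
Put $\psi(x)=x\log x-x+1$, so that $I=E_0\psi(R)$. Comparing second derivatives, we obtain for $0\le x\le M$
\begin{align*}
x^{1+t}-1-(1+t)(x-1)&\le t(1+t)M^t\psi(x)\le t(1+\epsilon/4)\psi(x),\\
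1+(1-t)(x-1)-x^{1-t}&\ge t(1-t)M^{-t}\psi(x)\ge t(1-\epsilon/10)\psi(x).
\end{align*}
Note that $t\le\kappa/2$. For $x>M$, the first left side and $t\psi(x)$ are both at most $x^{1+\kappa/2}$, and the second left side is non-negative. Also $E_0(R^{1+\kappa/2};R>M)\le nM^{-\kappa/2}=1/n$. Therefore
\[
E_1(R^t)\le1+t(1+\epsilon/4)I+1/n,\qquad E_1(R^{-t})\le1-t(1-\epsilon/10)I+1/n .
\]
Markov's inequality for $\Lambda^t$ and $\Lambda^{-t}$ gives (i) and (ii). In the bounded case the range $x>M$ does not occur.
\end{proof}

The next lemma says that averaging over a set of permutations that is not too small nearly annihilates any vector with no partially symmetric component. We use three facts from James and Kerber (1981).
\begin{itemize}
\item[(a)] The irreducible representations of the symmetric group on $N$ points are indexed by the partitions $\lambda$ of $N$. Their dimensions are the numbers of standard tableaux of shape $\lambda$.
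\item[(b)] The representation $\lambda$ occurs in the permutation representation on ordered $D$-tuples of distinct points if $\lambda_1\ge N-D$.
\item[(c)] Every irreducible representation of the alternating group occurs in the restriction of some $\lambda$ and has at least half its dimension. A partition and its transpose have the same restriction.
\end{itemize}

\begin{la}\label{la3}
Let $U$ be a unitary representation of the alternating group $\G$ on $N$ points, and put $\Pi_J=\ave_{\pi\in\G_J}U_\pi$. Let $d\ge1$ be an integer, $2^{-d}\le\eta\le1$, $k=10d^2/\eta^2$ and $N\ge k+100d^2$. If $\mathcal A\subset\G$ and $|\mathcal A|\ge2^{-d}|\G|$, then every vector $u$ satisfies
\[
\Big\|\ave_{\pi\in\mathcal A}U_\pi u\Big\|\le\max_{|J|\le k}\|\Pi_Ju\|+2\eta\|u\| .
\]
\end{la}

\begin{proof}
Put $D=4d+1$ and define $r$ by $r^D=1+\eta^2$. Let $\mathcal A'\subset\mathcal A$ have $|\mathcal A'|\ge\eta|\mathcal A|$. Choose a set $J$ and a coset $\mathcal C=\sigma\G_J$ to maximize $r^{-|J|}|\mathcal A'\cap\mathcal C|/|\mathcal C|$, and put $\mathcal B=\mathcal A'\cap\mathcal C$. Comparison with $J=\emptyset$ shows that the maximum is at least $2^{-2d}$. Hence
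\[
|\mathcal B|\ge2^{-2d}|\G_J|,\qquad |J|\le\frac{2dD\log2}{\log(1+\eta^2)}\le k .
\]
Thus $\G_J$ is the alternating group on $N'\ge4D^2$ points. Let $T$ denote the average over $\sigma^{-1}\mathcal B\subset\G_J$. We claim that $T$ has norm at most $\eta$ in every non-trivial irreducible representation of $\G_J$.

Suppose first that the representation occurs in the action on the $m$ ordered $D$-tuples of distinct points outside $J$. This action is transitive, and in it $T$ is a doubly stochastic matrix. Prescribing the image of a $D$-tuple selects a coset of size $|\mathcal C|/m$ inside $\mathcal C$. By maximality, every entry of $T$ is therefore at most $r^D/m$. It follows that
\[
\sum_{v,w}(T_{vw}-1/m)^2=\sum_{v,w}T_{vw}^2-1\le r^D-1=\eta^2,
\]
which proves the claim in this case.

Otherwise, by (b) and (c), the representation comes from a partition $\lambda$ with $2D\le\sqrt{N'}\le\lambda_1<N'-D$. Its diagram contains a diagram with $2D$ cells in the first row and $D$ cells below that row. Place $1,\dots,D$ at the start of the first row. Any $D$ of the next $2D$ numbers can then fill the lower cells, with the rest completing the row, and each such tableau extends to shape $\lambda$. So the representation has dimension at least $\binom{2D}{D}/2\ge2^{4d}$. By Plancherel's identity, this dimension times the squared Hilbert--Schmidt norm of $T$ is at most $|\G_J|/|\mathcal B|\le2^{2d}$. The norm is thus at most $2^{-d}\le\eta$, and the claim follows.

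Since $T\Pi_Ju=\Pi_Ju$, the claim gives
\[
\Big\|\ave_{\pi\in\mathcal B}U_\pi u\Big\|=\|Tu\|\le\|\Pi_Ju\|+\eta\|u\|.
\]
Starting from $\mathcal A'=\mathcal A$, remove such pieces $\mathcal B$ until fewer than $\eta|\mathcal A|$ elements remain. The remaining elements contribute at most $\eta\|u\|$ to the average.
\end{proof}

\pf{Theorem \ref{tm1}}
All norms are taken under $\bar P$. Since $\bar P$ is invariant, $U$ is a unitary representation on $L^2(\bar P)$. The $\Pi_J$ are orthogonal projections whose ranges increase with $J$. Put $L=f/f_\emptyset=dP/d\bar P$ and $L'=\min(L,M)$. By Lemma \ref{la1},
\[
\|L-L'\|_1\le P(L>M)\le n^{-3},\qquad\|L'\|_2^2\le M .
\]
Let $d=\lceil(n+2)\log_2M\rceil$, $\eta=1/M$ and $k=10d^2/\eta^2$.

Start with $S=\emptyset$. While some $J$ with $|J|\le k$ has $\|\Pi_{S\cup J}L'-\Pi_SL'\|_2>n^{-2}$, add $J$ to $S$. Each step raises $\|\Pi_SL'\|_2^2$ by more than $n^{-4}$, so the process stops with $|S|\le kMn^4$. Choose $C$ so that $kMn^4+k+100d^2\le n^C$ for all $n\ge3$. If $p\le n^C$, the theorem holds with $S=\{1,\dots,p\}$. Otherwise Lemma \ref{la3} applies to the group $\G_S$ and the vector $u=L'-\Pi_SL'$. For every $\mathcal A\subset\G_S$ with $|\mathcal A|\ge M^{-n-2}|\G_S|$, it gives
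\begin{equation}\label{flat}
\Big\|\ave_{\pi\in\mathcal A}U_\pi L-L_S\Big\|_1\le2n^{-3}+n^{-2}+2M^{-1/2}\le4n^{-2}.
\end{equation}

Now draw $\pi$ uniformly from $\G_S$, and draw the sample from $(P^\pi)^n$. Let $Q'$ be the law of the sample. Given $O_1,\dots,O_{i-1}$, the posterior density of $\pi$ relative to the uniform law is
\[
w(\pi)=q^{-1}\prod_{l<i}U_\pi L(O_l),
\]
where $q$ is the density of these observations with respect to $\bar P^{i-1}$. The predictive density of $O_i$ is $\ave_{\pi\in\G_S}w(\pi)U_\pi L$.

The expected posterior mass of $\{w>M^{n+1}\}$ is the probability that the true $\pi$ lies in this set. It is at most
\[
nP(L>M)+\pr(q<1/M)\le n^{-2}+1/M\le2n^{-2}.
\]
The rest of $w$ equals $\int_0^{M^{n+1}}1(v<w\le M^{n+1})\,dv$. In this integral, the sets with uniform measure below $M^{-n-2}$ carry total mass at most $1/M$, and (\ref{flat}) applies to all the others. Hence the expected $L^1$ distance between the predictive density and $L_S$ is at most $10n^{-2}$.

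Coupling the observations one at a time gives $\TV(Q',P_S^n)\le5/n$. A common uniform renumbering turns $Q'$ into $Q_n(P)$ and $P_S^n$ into $Q_n(P_S)$, and it cannot increase the distance. \ov

\pf{Theorem \ref{tm2}}
Let $S$ be given by Theorem \ref{tm1}, and put $s=|S|$. We must show that $Q_n(P_S)$ is close to $\bar P^n$, and we may assume $s\ge1$. Choose disjoint blocks of $m=\lfloor p/s\rfloor$ indices, one for each $j\in S$, and draw $\phi(j)$ uniformly and independently from the $j$th block. A common uniform renumbering turns the law with density $\ave_\phi\Lambda_{S,\phi}$ into $Q_n(P_S)$ and preserves $\bar P^n$. It therefore suffices to show that $\ave_\phi\Lambda_{S,\phi}\to1$ in $L^1(\bar P^n)$. Write $\bar E$ for expectation under $\bar P^n$.

Let $\mathcal E_\phi$ be the event that $\Lambda_{J,\phi}\le p^{(1-\epsilon/2)|J|}$ for all $J\subset S$, and put
\[
V=\ave_\phi\Lambda_{S,\phi}1(\mathcal E_\phi).
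\]
Under the law with density $\Lambda_{S,\phi}$, the factors of $\Lambda_{J,\phi}$ are independent and distributed as $L_J$ is under $P$. Lemmas \ref{la1} and \ref{la2}(i) give
\begin{equation}\label{first}
1-\bar E(V)\le e\sum_{\emptyset\ne J\subset S}p^{-t\epsilon|J|/4}=e\{(1+p^{-t\epsilon/4})^s-1\}\to0 .
\end{equation}
Here we used $\log s=O(\log n)$, $t\asymp1/\log n$ and Assumption \ref{as3}. If $f/f_\emptyset\le B$, then $t$ is a constant and a large enough power of $n$ suffices for $p$, here and below.

For the second moment, let $\phi$ and $\phi'$ agree exactly on $J$. Their images of $S\setminus J$ are disjoint. If $\sigma$ is uniform on $\G_{\phi(J)}$, then $(\sigma\phi,\sigma\phi')$ is uniform over the pairs of extensions of $\phi|_J$ with this property. Two independent uniform extensions have the property with probability at least $1-2s^2/p$. The average of $L_{S,\psi}$ over all extensions $\psi$ is $L_{J,\phi}$. Hence
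\[
\Pi_{\phi(J)}(L_{S,\phi}L_{S,\phi'})\le(1-2s^2/p)^{-1}L_{J,\phi}^2 .
\]
Apply this inequality to each observation separately, keeping from $\mathcal E_\phi$ only the constraint on $\Lambda_{J,\phi}$. That constraint is unaffected by the averaging. Since $ns^2/p\to0$ and $\bar E(\Lambda_{J,\phi})=1$,
\[
\bar E\{\Lambda_{S,\phi}\Lambda_{S,\phi'}1(\mathcal E_\phi)\}\le\{1+o(1)\}p^{(1-\epsilon/2)|J|}
\]
uniformly in the pair. The probability of agreement on $J$ is at most $m^{-|J|}$, so
\[
\bar E(V^2)\le\{1+o(1)\}(1+2sp^{-\epsilon/2})^s\to1 .
\]
With (\ref{first}), this shows that $V\to1$ in $L^2$. The part removed by truncation has mean $1-\bar E(V)\to0$, which proves the first assertion.

Given a test $\varphi$, let $\bar\varphi$ be its average over separate renumberings of the $n$ subjects. This test uses only the unlabelled data. It has the same size as $\varphi$, because every law in $\mathcal H_0$ is invariant. Its power at each $P^\pi$ is
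\[
\bar E(\varphi)\ge E_{Q_n(P)}(\varphi)-o(1)\ge\min_\pi E_{P^\pi}(\varphi)-o(1),
\]
uniformly in $\varphi$. \ov

\pf{Corollary \ref{cy1}}
Let $f$ depend on the coordinates in $S$, where $1\le s=|S|\le p/n^{12A}$. Let $h_J$ be the conditional density of $Y$ given $(Z,X_J)$, and put $e_J=E\log(f_J/h_J)\ge0$. Then
\[
I_J=I(Y;X_J\mid Z)+e_J-e_\emptyset .
\]
Suppose $|J|\le p/2$, and put $N=\lfloor p/(3s)\rfloor$. Choose $\pi_1,\dots,\pi_N\in\G_J$, with $\pi_1$ the identity, that send $S\setminus J$ to disjoint sets. The function $F=N^{-1}\sum_lU_{\pi_l}f$ satisfies $\Pi_JF=f_J$. Integrating over $y$ and the covariate law, Jensen's inequality and the symmetry among the $N$ terms give
\[
e_J\le\int F\log(F/h_J)=E\log(F/h_J).
\]
Given $(Y,Z,X_{S\cup J})$, each $U_{\pi_l}f$ with $l\ge2$ has mean $h_J$. By concavity and Lemma \ref{la1},
\[
e_J\le E\log\{1+f/(Nh_J)\}\le\kappa^{-1}nN^{-\kappa}=O(n^{-2}).
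\]
For $|J|>p/2$, both informations are at most $\kappa^{-1}\log n$ by Lemma \ref{la1}, so both ratios tend to zero. Hence $\SNR(P)-\SNR_0(P)\to0$. The Kullback--Leibler divergence of $\bar P^n$ from $(P_{Y,Z}\otimes P_X)^n$ is $ne_\emptyset\to0$. Theorem \ref{tm2} and Pinsker's inequality complete the proof. \ov

\pf{Theorem \ref{tm3}}
We have $\Pi_\emptyset L_{J,\phi}=1$ everywhere, so $\Lambda_{J,\phi}$ has mean one under every law in $\mathcal H_0$. There are at most $p^{|J|}$ injections, and Markov's inequality gives the level. The power is the same at all $P^\pi$. At $P$, take $\phi$ to be the identity and apply Lemmas \ref{la1} and \ref{la2}(ii) with $h=|J|\log p$, assuming $\epsilon<1$ without loss of generality. \ov

\pf{Theorem \ref{tm4}}
As $I(Y;X_J\mid Z)\le\log2$, only sets with $k=|J|\le n$ matter. We have
\[
\pr(Y=1\mid Z,X_J)=G(a+Z^\T b+X_J^\T\beta_J),\qquad G(v)=Eg(v+X_{J^c}^\T\beta_{J^c}).
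\]
For both links, $G$ is holomorphic and bounded by an absolute constant on $|\mathrm{Im}\,v|\le1$. Round $(a,b,\beta_J)$ to multiples of $n^{-4}$. By Bernstein's inequality, the rounded predictor lies in $[-C\log n,C\log n]$ with probability at least $1-n^{-3}$. On each unit interval of this range, replace $G$ by its Taylor polynomial of degree $\lceil4\log_2n\rceil$ about the midpoint, with coefficients rounded to multiples of $n^{-4}$. Use the value $1/2$ outside the range, and truncate to $[n^{-3},1-n^{-3}]$.

All functions obtained in this way belong to a fixed family $\mathcal Q_k$ with $\log|\mathcal Q_k|=O(k\log n+\log^3n)$. For large $n$, some $q\in\mathcal Q_k$ is within $n^{-2}$ of $\pr(Y=1\mid Z,X_J)$ in $L^1$.

Write $q(y\mid z,x)$ for the corresponding Bernoulli probabilities. Reject if, for some $k\le n$, some $q\in\mathcal Q_k$ and some ordered $k$-tuple $\phi$ of distinct indices,
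\[
\prod_{i=1}^n\frac{q(Y_i\mid Z_i,X_{i\phi})}{\ave_\psi q(Y_i\mid Z_i,X_{i\psi})}\ge\frac{np^k|\mathcal Q_k|}{\alpha},
\]
where $\psi$ ranges over all such tuples. Each product has mean one under $\mathcal H_0$, so the level is at most $\alpha$. The logarithm of the right side is $\{1+o(1)\}k\log p$, uniformly in $k$.

For the power, let $J$ attain $\SNR_0(P)$, let $\phi$ list $J$, and let $q$ be the approximation above. Given $Z_i$, and for each value of $y$, the denominator is a $U$-statistic with variance at most $k/p$ and mean at least $n^{-3}$. Replacing all the denominators by these means changes the product by a factor $1+o_p(1)$. The new product depends only on the $(Y_i,Z_i,X_{iJ})$. Their joint law is within $1/n$, in total variation, of the law in which $q$ is the true regression. The two mutual informations differ by $O(n^{-2}\log n)$, by the modulus of continuity of the binary entropy. Under the second law each factor is a likelihood ratio with mean at most 2. Lemma \ref{la2}(ii), with $\min(\epsilon,1)/2$ in place of $\epsilon$, completes the proof. \ov

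\bigskip
The results of Section 5 need one more lemma.

\begin{la}\label{la4}
Consider either the setting of Theorem \ref{tm5} with $g$ not normal, or the setting of Theorem \ref{tm6} with $\max_j\beta_j\le B$ for a constant $B$. There is an integer $K$ such that
\[
\max_{0\le k\le K}\big|E[Z^k\{g(a+bZ+W)-g(a'+b'Z)\}]\big|\ge\rho^2(\beta)/K
\]
whenever $n\ge K$, $\rho(\beta)\le1/K$, and $\gamma=(a,b)$ and $\gamma'=(a',b')$ are within $1/K$ of $\gamma_0$.
\end{la}

\begin{proof}
If not, there is a sequence with $n\to\infty$, $0<\rho\to0$ and $\gamma,\gamma'\to\gamma_0$, along which each of the moments is $o(\rho^2)$. Put
\[
H(v,x)=\{g(v+x)-g(v)-\chi(x)g'(v)\}/\chi^2(x),
\]
extended continuously to $x\in[-\infty,\infty]$, so that $H(v,0)=g''(v)/2$. We first show that, uniformly in $v$,
\begin{equation}\label{gen}
Eg(v+W)=g(v)+\rho^2\int H(v,x)\,m(dx)+o(\rho^2)
\end{equation}
for a probability measure $m$. In design (G) this is Taylor's formula, with $m$ the point mass at zero.

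In design (B), let $m$ put mass $\theta\chi^2(\beta_j)/\rho^2$ at each $\beta_j$, and let $\xi_j$ be the $j$th summand of $W$. For any function $G$ with finite $C^2$ norm,
\[
EG(v+\xi_j)-G(v)=\theta\{G(v+\beta_j)-G(v)-\chi(\beta_j)G'(v)\}+O\{\theta^2\chi^2(\beta_j)\|G\|_{C^2}\},
\]
and the first expression in braces is $O\{\chi^2(\beta_j)\|G\|_{C^2}\}$. Telescoping this bound for $g$, $g'$ and $g''$ shows that $G_j(v)=Eg(v+\xi_1+\dots+\xi_{j-1})$ satisfies $\|G_j-g\|_{C^2}=O(\rho^2)$. Telescoping again, with $G=G_j$, gives (\ref{gen}) with error $O(\rho^4+\theta\rho^2)$.

Pass to a subsequence along which $m$ converges weakly on $[-\infty,\infty]$, and write $m$ for the limit. The matrix $E\{g'(a_0+b_0Z)(1,Z)^\T(1,Z)\}$ is invertible. The moments with $k=0,1$ therefore show that $(\gamma'-\gamma)/\rho^2$ is bounded, and we may assume that it converges. Polynomials are dense among the continuous functions on the support of $Z$. Hence, for some constants $c_1$ and $c_2$,
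\begin{equation}\label{ode}
\int H(v,x)\,m(dx)=(c_1+c_2v)g'(v)
\end{equation}
on the support of $a_0+b_0Z$. This set has a limit point and both sides are analytic, so (\ref{ode}) holds for all real $v$.

In design (G), (\ref{ode}) gives $g'(v)\propto\exp(2c_1v+c_2v^2)$. As $g'$ is a density, $g$ is normal, which is a contradiction.

In design (B), $m$ is supported on $[-\infty,B]$. The left side of (\ref{ode}) is then $O(e^v)$ as $v\to-\infty$, which forces $c_2=0$. Differentiating at $v=0$, where $g''(0)=0$, gives
\[
\int\frac{g'(x)-g'(0)}{\chi^2(x)}\,m(dx)=0 .
\]
The integrand is strictly negative on $[-\infty,B]$, including at zero, where it equals $-1/16$. This is again a contradiction.
\end{proof}

\pf{Theorem \ref{tm5}}
Suppose $g$ is not normal and $n^{1/4}r_n\to\infty$. Take $K$ from Lemma \ref{la4} and $\delta\le1/K$, and reject if
\begin{equation}\label{mom}
\min_{\|\gamma'-\gamma_0\|\le\delta}\ \max_{0\le k\le K}\Big|n^{-1}\sum_iZ_i^kY_i-E\{Z^kg(a'+b'Z)\}\Big|>r_nn^{-1/4}.
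\end{equation}
The statistic is $O_p(n^{-1/2})$ under $H_0$ and at least $r_n^2/K-O_p(n^{-1/2})$ under $H_1$, uniformly. Both errors therefore tend to zero.

For the lower bounds, let $\beta$ have $n^2$ equal non-zero entries with $\rho(\beta)\le\delta$. The probability $\pr(Y=1\mid Z)$ is bounded away from zero and one, and $g$ is Lipschitz. Bounding the Kullback--Leibler divergence by the chi-square divergence gives
\[
I(Y;X_J\mid Z)\le C\,\var(X_J^\T\beta_J)=O(|J|/n^2).
\]
By Corollary \ref{cy1}, the sum of the errors of any test is at least $1-o(1)$, provided that
\begin{equation}\label{marg}
\sup_z|\pr(Y=1\mid Z=z)-g(a_0+b_0z)|=o(n^{-1/2}).
\end{equation}
Indeed, (\ref{marg}) makes $(P_{Y,Z}\otimes P_X)^n$ close in total variation to the null law at $\gamma_0$.

If $\rho(\beta)=r_n=o(n^{-1/4})$, then (\ref{marg}) holds with $\gamma=\gamma_0$ by Taylor's formula. If $g(v)=\Phi\{(v-v_0)/\tau\}$, then $Eg(v+W)=\Phi\{(v-v_0)/(\tau^2+\rho^2)^{1/2}\}$. In that case the left side of (\ref{marg}) is zero for some $\gamma$ within $O(\rho^2)$ of $\gamma_0$, and any sufficiently small fixed $\rho$ is hidden. \ov

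\pf{Theorem \ref{tm6}}
\emph{The case $c>c^*$.} The lower bound follows exactly as in Theorem \ref{tm5}, using $n^2$ coefficients equal to $r_n/(n\theta^{1/2})$.

For the upper bound we may assume $-cE\log\mu_0>1$, after replacing $Y$ by $1-Y$ if necessary. Choose $\zeta\in(0,1)$ with $cE\log\{(1-\zeta)/\mu_0\}>1+3\zeta$. Put
\[
w=Y\log\frac{1-\zeta}{\mu_0}+(1-Y)\log\frac{\zeta}{1-\mu_0},\qquad T_j=\sum_{i=1}^nX_{ij}w_i .
\]
Under $H_0$, $E(e^w)\le1+C\delta$, so $E(e^{T_j})\le\exp(Cn\theta\delta)$. For small $\delta$ it follows that $\pr\{\max_jT_j>(1+\zeta)\log p\}\to0$.

Under $H_1$, with probability at least $1-\rho^2$ no coordinate with $|\beta_l|>1$ has $X_l=1$. On this event $W-\xi_j=\sum_{l\ne j}\chi(\beta_l)(X_l-\theta)$, so Chebyshev's inequality gives $\pr(|W-\xi_j|>1)\le2\delta^2$. For a large constant $B$ and all small $\delta$, the condition $\beta_j>B$ thus makes $\pr(Y=1\mid X_j=1)$ so close to one that $E(T_j)\ge(1+2\zeta)\log p$ for large $n$. Since $\var(T_j)=O(\log p)$, the test based on $\max_jT_j$ detects all such alternatives. The others have $\max_j\beta_j\le B$, and by Lemma \ref{la4} they are detected by (\ref{mom}).

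\emph{The case $c<c^*$.} A logistic variable $\varepsilon$ has characteristic function
\[
\frac{\pi\omega}{\sinh\pi\omega}=\prod_{k\ge1}(1+\omega^2/k^2)^{-1}=\exp\Big\{-2\int_0^\infty\frac{1-\cos\omega x}{x(e^x-1)}\,dx\Big\}.
\]
For a fixed $\sigma>1$, define a positive measure on $(0,\infty)$ by
\[
\nu(dx)=x^{-1}\{(e^{x/\sigma}-1)^{-1}-(e^x-1)^{-1}\}\,dx .
\]
It has infinite mass and density at most $Cx^{-2}e^{-x/(2\sigma)}$, and $2\int x^2d\nu=(\sigma^2-1)\pi^2/3$. Let $W^*$ be independent of $\varepsilon$, with characteristic function $\exp\{-2\int(1-\cos\omega x)\,d\nu\}$. Then $\varepsilon-W^*$ has the law of $\sigma\varepsilon$, so that $Eg(v+W^*)=g(v/\sigma)$.

Put $s=n^2$ and define $x_1>\dots>x_s$ by $\nu(x_j,\infty)=j\theta$. Take $\gamma=\sigma\gamma_0$ and
\[
W=\sum_{j\le s}x_j(X_{2j}-X_{2j-1}).
\]
As $\theta\ge1/n$ for large $n$, we have $x_1=O(\log n)$, $x_s=O(1/n)$ and $\int_{x_1}^\infty x\,d\nu=O(\theta\log n)$. Also $\theta\sum_jx_j^2\le\int x^2d\nu$, and $\rho^2(\beta)\to2\int\chi^2d\nu>0$. For $\sigma$ close to one, this alternative belongs to $H_1$ with a fixed $r>0$.

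We next verify (\ref{marg}). The characteristic function of $W$ is $\prod_j\{1-2\theta(1-\theta)(1-\cos\omega x_j)\}$. Each interval $(x_j,x_{j-1})$, with $x_0=\infty$, has $\nu$-mass $\theta$. Therefore
\[
\Big|\theta\sum_j(1-\cos\omega x_j)-\int(1-\cos\omega x)\,d\nu\Big|
\le|\omega|\Big(\theta x_1+\int_{x_1}^\infty x\,d\nu\Big)+\omega^2\int_0^{x_s}x^2d\nu .
\]
The characteristic functions of $W$ and $W^*$ thus differ by $O\{(|\omega|+\omega^2)\theta\log n\}$. Multiply by $\pi\omega/\sinh\pi\omega$ and apply the inversion formula for distribution functions. This gives
\[
\sup_v|Eg(v+W)-g(v/\sigma)|=O(\theta\log n)=o(n^{-1/2}),
\]
because $\theta=O(n^{\upsilon-1})$. So (\ref{marg}) holds.

It remains to bound $\SNR_0(P)$. Let $X_{-j}$ denote all coordinates except the $j$th. By the chain rule and the independence of the coordinates,
\[
I(Y;X_J\mid Z)\le\sum_{j\in J}I(Y;X_j\mid Z,X_{-j}).
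\]
Let $q_0$ and $q_1$ be the success probabilities given $(Z,X_{-j})$ when $X_j=0$ and $X_j=1$. The $j$th term is at most $\theta$ times the expected Kullback--Leibler divergence of Bernoulli$(q_1)$ from Bernoulli$(q_0)$. This divergence is at most $-\log q_0$ if $\beta_j\ge0$, and at most $-\log(1-q_0)$ otherwise. The functions $\log g$ and $\log(1-g)$ are 1-Lipschitz, and $E|W-\beta_jX_j|\le\{\var(W)\}^{1/2}+\theta x_1$. Hence
\[
\limsup_{n\to\infty}\SNR_0(P)\le c/c^*+O\{(\sigma-1)^{1/2}\},
\]
which is below one for $\sigma$ close to one. Corollary \ref{cy1} and (\ref{marg}) give $\mathcal R_n(r,\delta)\to1$. \ov

\vskip 0.8cm\centerline{\large REFERENCES}\medskip
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E., Cand\`es, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \textit{Ann. Statist.}, \textbf{39}, 2533--2556.

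Blais, E., Weinstein, A. and Yoshida, Y. (2015). Partially symmetric functions are efficiently isomorphism testable. \textit{SIAM J. Comput.}, \textbf{44}, 411--432.

Chen, S. X. and Guo, B. (2014). Tests for high dimensional generalized linear models. arXiv:1402.4882.

Coretti, S., Dodis, Y. and Guo, S. (2018). Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models. In \textit{Advances in Cryptology, CRYPTO 2018}.

Cox, D. R. (1983). Some remarks on overdispersion. \textit{Biometrika}, \textbf{70}, 269--274.

Goeman, J. J., van Houwelingen, H. C. and Finos, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. \textit{Biometrika}, \textbf{98}, 381--390.

G\"o\"os, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. \textit{SIAM J. Comput.}, \textbf{45}, 1835--1869.

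Gowers, W. T. (2008). Quasirandom groups. \textit{Combin. Probab. Comput.}, \textbf{17}, 363--387.

Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. \textit{J. R. Statist. Soc. B}, \textbf{78}, 1079--1102.

Hung, E. K. H. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \textit{Electron. J. Statist.}, \textbf{4}, 1476--1526.

James, G. and Kerber, A. (1981). \textit{The Representation Theory of the Symmetric Group}. Addison-Wesley.

Keevash, P. and Lifshitz, N. (2023). Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030.

Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. \textit{J. Amer. Statist. Assoc.}, \textbf{116}, 984--998.

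Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. In \textit{Proceedings of the 36th Conference on Learning Theory}.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. \textit{Ann. Statist.}, \textbf{43}, 352--381.

Reeves, G., Xu, J. and Zadik, I. (2021). The all-or-nothing phenomenon in sparse linear regression. \textit{Math. Stat. Learn.}, \textbf{3}, 259--313.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \textit{IEEE Trans. Inform. Theory}, \textbf{63}, 593--620.

Steinberg, Y. (1998). Resolvability theory for the multiple-access channel. \textit{IEEE Trans. Inform. Theory}, \textbf{44}, 472--487.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \textit{Electron. J. Statist.}, \textbf{6}, 38--90.

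Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \textit{Biometrika}, \textbf{90}, 765--775.

}
\end{document}
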